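# Storing correlated memories: a short proof of the Kropff–Treves capacity laws in sparse, highly diluted networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kropff and Treves found, through an approximate mean field calculation, that a Hebbian rule corrected for the *popularity* of each neuron can store correlated patterns. Up to logarithms, the capacity for a given pattern is inverse to its 'entropy' $S_f$. We give a short proof for independent neurons at zero temperature, in the limits of high dilution and vanishing sparseness $a$, with $S_f$ at least a power of $a$. The proof uses inequalities for a single update and evaluates no integral. It applies both to the network and to the mean field equations of Kropff and Treves, which describe it only approximately. For narrow and for exponential distributions of popularity we obtain their laws, constants included. For a power-law tail of exponent $\gamma>2$ we obtain their scaling, provided that $S_f=O(a^{\gamma-2})$ and that capacity is defined, as in their calculation, by the doubling of the noise. Neither proviso can be dropped.

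## 1 Introduction

An autoassociative network stores patterns of activity in its recurrent weights, and retrieves them as long as their mutual interference is small (Hopfield, 1982). For uncorrelated patterns that activate a fraction $a\ll1$ of the neurons, the number of retrievable patterns per connection scales like $1/(a\ln(1/a))$ (Tsodyks and Feigel'man, 1988; Buhmann et al., 1989).

Kropff and Treves (2007), hereafter KT, extended this law to patterns that are correlated because some neurons are used more often than others. Their learning rule is of the covariance type (Sejnowski, 1977; see Minai, 1997, for a variant aimed at correlated patterns). Their main result is that each pattern has a capacity of its own, set by its entropy and by the tail of the distribution of popularity. They reach it by expanding the noise variance in four terms, writing two self-consistent equations and balancing two terms in one of them. The balance is then estimated for three families of distributions, using the inverse error function, a double integration, and series of incomplete gamma functions.

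The only other derivation we know is the longer self-consistent analysis of Kropff (2007), which includes feedback loops. Neither derivation controls its approximations. Rigorous results based on exponential inequalities exist for other sparse memories, in which all neurons are used equally (Gripon et al., 2016; Löwe and Vermet, 2026).

Here we show that the self-consistent equations need not be solved. Below capacity, one update maps a rectangle of good states into itself. Above capacity, the first update already produces too much noise. The idea of comparing the noise from wrongly active neurons with that from the pattern itself is KT's. The reduction of a diluted network to a tree is due to Derrida et al. (1987), and confining the dynamics by one-step estimates is a familiar device (e.g. Komlós and Paturi, 1988).

### 1.1 The model

Each of $N$ neurons receives input from $C$ others, chosen uniformly and independently for each neuron. There are $p$ patterns $\xi^\mu\in\{0,1\}^N$, independent of the connections, and the popularity of neuron $i$ is $a_i=\frac1p\sum_\mu\xi_i^\mu$. The weights, the fields and the parallel dynamics are

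$$J_{ij}=\frac1{Ca}\sum_{\mu=1}^p\xi_i^\mu(\xi_j^\mu-a_j),\qquad h_i(t)=\sum_{j\to i}J_{ij}\sigma_j(t),\qquad \sigma_i(t+1)=\mathbf 1[h_i(t)>U],$$

with a fixed threshold $0<U<1$. We test pattern 1, writing $\xi_i=\xi_i^1$ and starting from $\sigma_i(0)=\xi_i$.

Call $(\xi_i,a_i)$ the *type* of neuron $i$. KT assume that neurons are statistically independent, which we make precise as follows. The rows $(\xi_i^1,\dots,\xi_i^p)$ are independent and identically distributed. Given the type of $i$, the set $A_i=\{\mu\ge2:\xi_i^\mu=1\}$ is uniform among the sets of its size.

High dilution means that $N\to\infty$ first, and then $C,p\to\infty$ with $p/C\to\alpha>0$, the load. We assume that the law of the type converges weakly. In the limit, $\xi_i=1$ with probability $a$, and the popularity $x$ has a distribution $F$ on $(0,1)$ with mean $a$. Its conditional distribution given $\xi_i=1$ is $f$, so that $af\le F$ as measures. With $w(x)=x(1-x)$, put

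$$S=S_f=\int w\,df,\qquad S_F=\int w\,dF,\qquad a^1=\int x\,df,\qquad \bar a=\frac1a\int x^2\,dF.$$

Here $S_f$ is the entropy of the tested pattern and $\bar a$ is the typical overlap between two patterns. By the definitions, the Cauchy–Schwarz inequality and $af\le F$,

$$S_F=a(1-\bar a),\qquad S\le a^1\le\sqrt{\bar a}.\tag{1}$$

### 1.2 Retrieval in the model

We follow the overlap and the noise level,

$$m_t=\frac1{Na}\sum_j(\xi_j-a_j)\sigma_j(t),\qquad s_t=\frac1{Na}\sum_jw(a_j)\sigma_j(t),$$

and use the same symbols for their highly diluted limits. Thus $m_0=1-a^1$ and $s_0=S$, and KT's variable $q$ is $s/a$.

Fix any $m_*$ with $\max(U,\frac12)<m_*<1$. The pattern is *retrieved* if

$$m_t\ge m_*\quad\text{and}\quad s_t\le2S\qquad\text{for all }t.$$

The second condition expresses the criterion by which KT compute capacity: errors should add no more noise than the pattern itself produces. Section 2.3.3 compares this definition with those based on the overlap alone or on stationary states.

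From Section 2.3 onward $a\to0$, with $F$ and $f$ depending on $a$. We write $\alpha_c\sim\alpha_*$ if, for each fixed $k>1$ and all small $a$, the pattern is retrieved at every load below $\alpha_*/k$ and at no load above $k\alpha_*$. We write $\alpha_c\asymp\alpha_*$ if this holds for some $k$. Equivalently, retrieval eventually succeeds whenever $\alpha/\alpha_*\to0$ and eventually fails whenever $\alpha/\alpha_*\to\infty$. Between other quantities, $\asymp$ means equality up to constant factors. The letter $c$ denotes positive constants.

## 2 Results

### 2.1 The field in a diluted network

**Lemma 1.** *The limits $m_t$ and $s_t>0$ exist. The field $h_i(t)$ on a neuron of type $(\xi,x)$ is asymptotically gaussian, with mean $(\xi-x)m_t$ and variance $v_tw(x)$, where $v_t=\alpha s_t/a$.*

*Proof.* As $N\to\infty$, the neurons that can influence two given neurons within $t+1$ steps form two disjoint trees, with probability tending to one. Network averages therefore converge in probability to expectations at the root $i$ of such a tree.

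Let $j$ be an input of $i$. Permuting the labels $2,\dots,p$ throughout the subtree of $j$ preserves its law, types, weights and initial state, and hence preserves $\sigma_j(t)$. So $A_j$ is still uniform given the type of $j$, the value of $\sigma_j(t)$ and row $i$. Under this conditioning,

$$Ca\,J_{ij}=\xi_i\xi_j+|A_i\cap A_j|-pa_ia_j$$

is a shifted hypergeometric variable. Its mean is $\frac p{p-1}(\xi_i-a_i)(\xi_j-a_j)$ and its variance is $p\,w(a_i)w(a_j)+O(1)$. Its fourth moment is $O(p^2)$, because a convex function of a hypergeometric variable has no larger expectation than the same function of the corresponding binomial (Hoeffding, 1963, Theorem 4).

Assume inductively that $m_t$ and $s_t>0$ exist. Given row $i$, the field is a sum of $C$ independent copies of $Y=J_{ij}\sigma_j(t)$. Along any sequence of types of $i$ tending to $(\xi,x)$,

$$C\,\mathbb EY\to(\xi-x)m_t,\qquad C\,\mathbb EY^2\to v_tw(x),\qquad C\,\mathbb EY^4\to0.$$

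Lyapunov's central limit theorem gives the gaussian limit. This limit has a positive density, so $m_{t+1}$ and $s_{t+1}>0$ exist. ∎

### 2.2 Bounds on a single update

Let $P_\xi(x)$ be the probability that the gaussian field exceeds $U$, and let $G=F/a-f$, so that $0\le G\le F/a$. One update maps $(m,s)$ to

$$m'=\int(1-x)P_1\,df-\int xP_0\,dG,\qquad s'=\int wP_1\,df+\int wP_0\,dG.\tag{2}$$

In particular $m\le1$ at all times. Write $v=\alpha s/a$ and $B=(m_*-U)^{-2}$, and let $\phi$ be the standard normal distribution function. Then

$$P_0(x)\ge\phi\Big(-\frac{U+x}{\sqrt{vw(x)}}\Big),\tag{3}$$

and, if $m\ge m_*$,

$$P_0(x)\le e^{-U^2/(2vx)},\qquad 1-P_1(x)\le B(1+v)x.\tag{4}$$

The first bound in Eq. 4 uses $\phi(-z)\le e^{-z^2/2}$ for $z\ge0$. The second is Markov's inequality for $(h-m)^2$, whose mean is at most $x^2+vx$.

KT give the field mean $\xi m$ and variance $vx$, omitting the corrections in $x$ found in Lemma 1. With that choice, the fixed points of Eq. 2 are exactly the solutions of their mean field equations. Eqs. 3 and 4 hold for both choices. *What follows therefore applies both to the network and to KT's equations*, except where we single out the latter.

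Define two increasing functions of $v$,

$$T(v)=\frac1a\int w\,e^{-U^2/(2vx)}\,dF,\qquad R(v)=\frac1a\int w\,\phi\Big(-\frac{U+x}{\sqrt{vw}}\Big)\,dF.$$

For $m\ge m_*$, inserting Eq. 4 into Eq. 2 and using $x=w+x^2$ gives

$$s'\le S+T(v),\qquad m'\ge1-a^1-\bar a-B(1+v)S-T(v).\tag{5}$$

For any $m\le1$, Eq. 3 gives $\int wP_0\,dG\ge R(v)-S$. Since $x\ge w$ and $a^1\ge S$,

$$s'\ge R(v)-S,\qquad m'\le1-R(v).\tag{6}$$

### 2.3 The storage capacity

#### 2.3.1 A general criterion

**Lemma 2.** *Suppose that $\bar a\to0$, and let $V>0$ depend on $a$.*

1. *If $T(V)=o(S)$, then for fixed $k<1$ and small $a$ the pattern is retrieved at every load $\alpha\le kaV/S$, with $m_t\to1$ uniformly in $t$.*
2. *If $R(V)>3S$, the pattern is retrieved at no load $\alpha\ge aV/S$.*

*Proof.* For part 1, fix $\delta>0$. Since $af\le F$,

$$\int_{x>\delta/V}w\,df\le e^{U^2/(2\delta)}\,T(V)=o(S).\tag{7}$$

The rest of the integral defining $S$ is at most $\delta/V$. As $\delta$ is arbitrary, $VS\to0$.

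We may assume $k\ge\frac12$. The rectangle $m_*\le m\le1$, $0<s\le S/k$ contains the initial state, and on it $v\le V$. By Eqs. 1 and 5, its image satisfies $s'\le(1+o(1))S$ and $m'\ge1-o(1)$. For small $a$ the dynamics therefore never leaves it.

For part 2, $v_0\ge V$, so Eq. 6 gives $s_1>2S$. ∎

To bound $R$ from below, we keep only the neurons in one window of popularity. For $0<y<\delta<1$,

$$R(v)\ge W[y,\delta]\;\phi\Big(-\frac{U+\delta}{\sqrt{vy(1-\delta)}}\Big),\qquad W[y,\delta]=\frac1a\int_{[y,\delta]}w\,dF.\tag{8}$$

The whole interval has weight $1-\bar a$. At most $u$ of this lies below $ua$, and at most $\bar a/\delta$ lies above $\delta$. Hence, when $\bar a\to0$ and $u,\delta\in(0,1)$ are fixed,

$$W[ua,\delta]\ge1-u-o(1).\tag{9}$$

#### 2.3.2 The three capacity laws

**Theorem.** *In the model of Sections 1.1 and 1.2, let $a\to0$ with $S_f\ge a^K$ for some constant $K$.*

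**(a) Narrow distribution.** *If $\frac1a\int_{x>(1+\delta)a}x\,dF=o(S_f)$ for every fixed $\delta>0$, then*

$$\alpha_c\sim\frac{U^2}{2S_f\,\ln\big(S_F/(aS_f)\big)}.$$

**(b) Exponential tail.** *If $F$ has a density $\asymp a^{-1}e^{-x/a}$ on $[Ka,1)$, then*

$$\alpha_c\sim\frac{2U^2}{S_f\,\big[\ln\big(S_F/(aS_f)\big)\big]^2}.$$

**(c) Power-law tail.** *If $F$ has a density $\asymp a^{\gamma-1}x^{-\gamma}$ on $[Ka,1)$, with $\gamma>2$ fixed, and $S_f=O(a^{\gamma-2})$, then*

$$\alpha_c\asymp\frac a{S_f\,\ln\big(2+a^{\gamma-2}/S_f\big)}.$$

The hypothesis of (a) is a precise form of KT's assumption that $x$ may be replaced by $a$ in the gaussian tail. It holds, for instance, if no popularity exceeds $(1+o(1))a$. The 2 in (c) merges their two formulas, for a large and for a bounded logarithm.

The condition $S_f\ge a^K$ excludes none of their examples. In their narrow case $S_f\asymp a$. In the other two $F$ has density $O(1/a)$, so $f$ has density $O(1/a^2)$ and $S_f\ge ca^2$.

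*Proof.* In each case the tail condition gives $\bar a\to0$. By Eq. 1, $L=\ln(1/S)\to\infty$ and $\ln(S_F/(aS))=L+o(1)$. Set $v_*=U^2/(2aL)$ in case (a) and $v_*=2U^2/(aL^2)$ in case (b), so that both claims read $\alpha_c\sim av_*/S$. By Lemma 2 it suffices to show that, for fixed $k$ and small $a$,

$$T(kv_*)=o(S)\ \text{ if }k<1,\qquad R(kv_*)\ge S^{\rho}\ \text{ for some }\rho=\rho(k)<1\ \text{ if }k>1.\tag{10}$$

Consider case (a). For $k<1$, choose $\delta$ with $k(1+\delta)<1$. Splitting the integral at $(1+\delta)a$ gives

$$T(kv_*)\le S^{1/(k(1+\delta))}+o(S)=o(S).$$

For $k>1$, use Eqs. 8 and 9 with $y=(1-\delta)a$. Since $\ln\phi(-z)\sim-z^2/2$ as $z\to\infty$,

$$R(kv_*)\ge S^{r+o(1)},\qquad r=\frac{(1+\delta/U)^2}{k(1-\delta)^2},$$

and $r<1$ for small $\delta$. This proves (a). The corresponding estimates for (b) and (c) are given in *Methods*. ∎

#### 2.3.3 What happens at the transition

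KT also describe capacity as the load at which a stationary state with high overlap ceases to exist. The same estimates relate this description to ours. 'Below' and 'above' capacity are meant in the sense of Section 1.2.

**Proposition.** *Under the hypotheses of the Theorem:*

1. *Below capacity, Eq. 2 has a fixed point with $m=1-o(1)$ and $s\le2S$.*
2. *Above capacity in cases (a) and (b), $m_2\le\frac12+o(1)$, and no fixed point has $m\ge m_*$, whatever its noise level.*
3. *Above capacity in case (c), KT's equations have no solution with $m\ge m_*$ and $s\le2S$.*

*Proof.* For part 1, note that on the rectangle of Lemma 2, $P_1(x)\ge\frac12$ whenever $(1-x)m_*\ge U$. These values of $x$ have positive $f$-measure, because $a^1\to0$. So $s'$ is bounded away from zero, and Brouwer's theorem applies to a closed subrectangle.

For part 2, let $\alpha\ge k^2av_*/S$ with $k>1$. Take any state with $v\ge kv_*$, such as the initial one. Eqs. 6 and 10 give $s'\ge S^\rho/2$, so

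$$av'=\alpha s'\ge cS^{\rho-1}/L^2\to\infty.$$

Eqs. 8 and 9, with $y=\delta a$ and $\delta$ arbitrarily small, give $R(v')\ge\frac12-o(1)$. By Eq. 6, the overlap after the second update is at most $\frac12+o(1)$.

A fixed point with $m\ge m_*$ must therefore have $v<kv_*$. For such a point, Eq. 4 and Eq. 7 with $V=v_*/2$ give

$$S-s\le\int w(1-P_1)\,df\le B(1+kv_*)\frac{2\delta}{v_*}\,S+o(S).$$

Here $v_*\to\infty$, because $L\le K\ln(1/a)$, and $\delta$ is arbitrary. Hence $s\ge(1-o(1))S$ and $v=\alpha s/a\ge(k^2-o(1))v_*$, a contradiction.

For part 3, in KT's equations $m>U$ implies $P_1\ge\frac12$ everywhere. A solution thus has $s\ge S/2$ and $v\ge\alpha S/(2a)$. Above capacity, Section 4.2 gives $R(v)>3S$, and then $s>2S$ by Eq. 6. ∎

## 3 Discussion

The dependence on $S_f$ has a simple origin. A retrieved pattern generates noise of strength $v=\alpha S_f/a$, and the tail of $F$ determines how much noise the silent neurons tolerate. In the proof, one hypergeometric variable replaces the four-term expansion of the variance. An invariant rectangle replaces the approximate solution of the coupled equations, and pointwise inequalities replace the special functions.

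KT's conclusion about damage follows directly. The connectivity $p/\alpha_c$ that a pattern needs is asymptotically $2pS_f\ln(1/S_f)/U^2$ in case (a) and $pS_f\ln^2(1/S_f)/(2U^2)$ in case (b). Both increase with $S_f$ in the sparse limit, so informative memories are the first to be lost as $C$ decreases.

Their statement about tails that are exponential or faster also follows. Our bound on $R$ in case (a) uses only $\bar a\to0$, and our bound on $T$ in case (b) uses only the upper bound on the density. For any density $O(a^{-1}e^{-x/a})$ on $[Ka,1)$, the capacity therefore lies between the values in (b) and (a).

The power law needs more care, as Section 4.2 shows. KT's scaling $a/S_f$ is correct when $\ln(a^{\gamma-2}/S_f)$ is bounded, but not when it tends to $-\infty$. Moreover, their formula marks the doubling of the noise, which for such tails need not destroy the overlap.

KT further argue that their equations approximate densely connected networks when $a$ is small. We have proved the capacity laws for those equations and for highly diluted networks, but have not proved that approximation.

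## 4 Methods

### 4.1 Exponential distribution

We verify Eq. 10 for $v_*=2U^2/(aL^2)$. For $k<1$, fix $\theta\in(k,1)$. The inequality of arithmetic and geometric means gives

$$\frac{U^2}{2kv_*x}=\frac{aL^2}{4kx}\ge L\sqrt{\theta/k}-\frac{\theta x}a.$$

Therefore

$$T(kv_*)\le S^{\sqrt{\theta/k}}\int\frac xa\,e^{\theta x/a}\,dF=o(S),$$

since $\theta<1$ keeps the integral bounded.

For $k>1$, take $y=aL/2$ in Eq. 8. Since $L\to\infty$ and $aL\to0$, the interval $[y,y+a]$ lies in $[Ka,\delta]$ for small $a$. Thus $W[y,\delta]\ge ce^{-L/2}=cS^{1/2}$, and

$$R(kv_*)\ge S^{r+o(1)},\qquad r=\frac12+\frac{(1+\delta/U)^2}{2k(1-\delta)}.$$

Again $r<1$ for small $\delta$, which proves (b).

### 4.2 Power law distribution

Put $\ell=\ln(2+a^{\gamma-2}/S)$. The hypothesis $S=O(a^{\gamma-2})$ gives $a^{\gamma-2}\asymp Se^{\ell}$. By Lemma 2 it suffices to show that $T(v)=o(S)$ when $v\ell\to0$, and that eventually $R(v)>3S$ when $v\ell\to\infty$.

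Splitting the integral at $Ka$ and rescaling $x$ by $v$ gives, uniformly in $v>0$,

$$T(v)\le e^{-U^2/(2Kav)}+O(a^{\gamma-2})\int_0^\infty x^{1-\gamma}e^{-U^2/(2vx)}\,dx=O\big((av)^{\gamma-2}\big).\tag{11}$$

Suppose $v\ell\to0$, and put $\lambda=U^2/(2v)$. Then $\lambda-\ell\to\infty$. For $\lambda\ge1$ and $x\le1$ we have $\lambda/x\ge\lambda-1+1/x$, so

$$T(v)\le e^{1-\lambda}\,T(U^2/2)=O(a^{\gamma-2}e^{-\lambda})=O(Se^{\ell-\lambda})=o(S).$$

Suppose instead $v\ell\to\infty$. Apply Eq. 8 to the window $[y,\frac12]$ with fixed $y\le\frac14$, whose weight is at least $ca^{\gamma-2}y^{2-\gamma}$. The argument $-z$ of $\phi$ satisfies $z^2=O(1/(vy))=o(\ell)$, and $\phi(-z)\ge ce^{-z^2}$. For small $a$, therefore,

$$R(v)\ge cy^{2-\gamma}a^{\gamma-2}e^{-\ell}\ge cy^{2-\gamma}S,$$

with constants independent of $y$. Choosing $y$ small makes this exceed $3S$, which proves (c).

Eq. 11 also shows that the two provisos attached to (c) are necessary.

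*The restriction on $S_f$.* If $S/a^{\gamma-2}\to\infty$, then $T(V)=o(S)$ for every fixed $V$. By Lemma 2 the pattern is retrieved at every fixed multiple of $a/S$, so the scaling in (c) fails.

*The noise criterion.* Let $2<\gamma<3$ and $S\asymp a^{\gamma-2}$, as holds for a typical pattern, with $df=x\,dF/a$. Take $\alpha=Ma/S$ for any fixed $M$. On the rectangle $m_*\le m\le1$, $s\le DS$ we have $v\le MD$. Hence $T(v)=O((MD)^{\gamma-2}S)$, which is at most $(D-1)S$ for a large constant $D$. By Eq. 5 this rectangle is invariant, and the overlap stays at $1-o(1)$ however large the constant $M$ is.
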